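# A Short Proof of the Smoothing Spline Convergence Rate for Skew-Symmetric Density Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chang, Su and Chi gave a Hellinger convergence rate for the smoothing spline estimator of a skew function when the location, the scale and the symmetric density are known. Their proof rests on a bracketing entropy bound and a theorem on empirical processes. In this article, the rate is derived from Taylor's formula, a Fourier expansion and a Gaussian integral. The proof covers every penalty order and allows a data-dependent smoothing parameter. It bounds the distance between the fitted and true densities on the spline interval for any symmetric density having mass there. The unweighted distance between the skew functions obeys the same bound when that density is bounded away from zero on the interval. A separate argument gives a finite-sample bound for the former distance whose constant depends only on the penalty order.

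Key words and phrases: Gaussian integral, Hellinger distance, Penalized likelihood, Skew-symmetric distribution, Smoothing spline.

JEL classification: C13, C14.

## 1. Introduction

Asymmetric data can often be described by reweighting a symmetric law. The skew-normal distribution of Azzalini [2] is the best known example. Wang *et al.* [20] studied the wider skew-symmetric family, whose standardized densities have the form $2f(x)\pi(x)$. Here $f$ is a symmetric density, and the skew function $\pi(\cdot)$ is nonnegative with $\pi(x)+\pi(-x)=1$. Chang *et al.* [5] fitted the logit of the skew function by an odd smoothing spline. Their main theorem gives the rate at which this fit converges in Hellinger distance.

Such rates are usually obtained in one of two ways. The first, taken in [5] and by Mammen and van de Geer [14], bounds the entropy of Sobolev balls and then applies the chaining and peeling theory presented by van de Geer [19]. The second compares the criterion with a quadratic one near the target, and must show that the estimator falls where the comparison is accurate. Cox and O'Sullivan [8] and Gu and Qiu [9] are classical examples, and Marteau-Ferey *et al.* [15] gave a finite-sample treatment based on self-concordance.

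The closest precedents for the present proof lie in information theory. Barron and Cover [3] used the mean of a square-root likelihood ratio to bound the error of penalized likelihood over a countable model. Zhang [21] integrated the same identity against a prior. Barron *et al.* [4] and Chatterjee and Barron [7] reached continuous parameters by random rounding to a lattice and a second-order expansion. Spokoiny [18] also studied exponential moments of penalized suprema. In online prediction, Kakade and Ng [10], Kakade *et al.* [11] and Seeger *et al.* [17] used a bound on the second derivative to compare a penalized maximum likelihood with a Gaussian mixture; see also Miyaguchi and Yamanishi [16].

We combine these ideas by applying the Gaussian comparison to the sum of half the log-likelihood ratio and $n$ times the squared Hellinger distance. The second derivatives of this sum are bounded below everywhere, so its exponential has no narrow peak, and a supremum can be replaced by an integral. No entropy bound, chaining, peeling or preliminary consistency result is needed. Section 2 states the theorem and outlines the method. Section 3 discusses the choice of distance and the constants, and Section 4 concludes. Appendix A contains the entire proof of the theorem. Appendix B proves a supplement that Appendix A does not use.

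## 2. Method

As in Theorem 1 of [5], the finite-dimensional parameter is held at its true value, so we take location $0$ and scale $1$. Let $S=[-1/2,1/2]$ and $L(y)=e^y/(1+e^y)$, and fix an integer $m\ge1$. Let $W_{mO}$ consist of the odd functions $g$ on $S$ for which $g,\dots,g^{(m-1)}$ are absolutely continuous and
$$I^2(g)=\int_S\{g^{(m)}(x)\}^2dx<\infty .$$

The observations $X_1,\dots,X_n$ are independent with density $2f\pi^*$. Here $f$ is a symmetric density with $\int_Sf>0$, and the skew function $\pi^*$ equals $L(g^*)$ on $S$ for some $g^*\in W_{mO}$. The estimator $\hat g$ is a minimizer over $W_{mO}$ of
$$Q_\lambda(g)=-\frac1n\sum_{i=1}^n\log L(g(X_i))+\lambda^2I^2(g). \tag{1}$$
In [5] the data are taken to lie in $S$. We also allow observations outside $S$, by setting every function defined on $S$ equal to zero elsewhere. Such observations only add a constant to (1). A minimizer exists with probability tending to one, as shown at the end of Appendix A.

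Define
$$H^2(g)=\int_S\Big(\sqrt{L(g)}-\sqrt{L(g^*)}\Big)^2f\,dx,\qquad h^2(L(g),L(g^*))=\frac12\int_S\Big(\sqrt{L(g)}-\sqrt{L(g^*)}\Big)^2dx .$$
Thus $H$ is the Hellinger distance on $S$ between the densities $2fL(g)$ and $2fL(g^*)$, and $h$ is the unweighted distance displayed in [5]. The proof concerns the single random function
$$\Phi(g)=nH^2(g)+\frac12\sum_{i=1}^n\log\frac{L(g(X_i))}{L(g^*(X_i))}, \tag{2}$$
and proceeds as follows:

1. Observe that $\mathrm Ee^{\Phi(g)}\le1$ for each fixed $g$.
2. Subtract a quadratic form in the coefficients of $g$, bound the supremum of the exponential by its integral, and take expectations.
3. Absorb the quadratic form into the roughness penalty.

The result is Theorem 1 of [5].

**Theorem 1.** *In the setting above, let $\lambda>0$ be a possibly data-dependent smoothing parameter with*
$$\lambda^{-1}=O_P\big(n^{m/(2m+1)}\big)(1+I(g^*))^{1/2}. \tag{3}$$
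*Then*
$$H(\hat g)=O_P(\lambda)(1+I(g^*)).$$
*If $\inf_Sf>0$, then also*
$$h(L(\hat g),L(g^*))=O_P(\lambda)(1+I(g^*)).$$
*These conclusions hold for every fixed $g^*\in W_{mO}$. They also hold when $g^*$ varies with $n$ and $\sup_S|g^*|$ stays bounded, however large $I(g^*)$ becomes.*

## 3. Technical Issues

### 3.1 Choosing the Distance

No condition on $f$ is stated in the theorem of [5], but the assertion about $h$ needs one. Suppose that $f$ vanishes on a subinterval of $S$ and on its mirror image. Two members of $W_{mO}$ that differ only there give the same distribution of the data, so no estimator is consistent in $h$ under both.

The condition $\inf_Sf>0$ holds for the normal, Student's $t$, Cauchy, Laplace and logistic densities, and for a uniform density whose support contains $S$. The assertion about $H$ does not need it.

### 3.2 Making the Constant Uniform

The constant in Theorem 1 may depend on a bound for $\sup_S|g^*|$. The proof in [5] has the same dependence, through the Lipschitz constant $c_2$ of its Lemma 2. In our proof it arises only from the polynomials that are not penalized. A further argument for these polynomials, given in Appendix B, removes it.

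**Theorem 2.** *In the setting of Section 2, fix $n\ge1$, $\lambda_0>0$ and $t>0$. With probability at least $1-e^{-t}$, every $\lambda\ge\lambda_0$ and every $g\in W_{mO}$ with $Q_\lambda(g)\le Q_\lambda(g^*)$ satisfy*
$$H^2(g)\le C_m\left\{\lambda^2I^2(g^*)+\frac{\lambda_0^{-1/m}+\log(2n)+t}{n}\right\},$$
*where $C_m$ depends only on $m$.*

Under (3), take $\lambda_0$ as in Appendix A. By (7) below and $\log(2n)/n=O(n^{-2m/(2m+1)})$, the right-hand side is $O_P(\lambda^2)(1+I(g^*))^2$. Hence, on the event that $\hat g$ exists, the bound on $H(\hat g)$ in Theorem 1 is uniform over all $f$ and $g^*$.

## 4. Concluding Remarks

Proofs by quadratic approximation need the logistic loss to be sufficiently curved, which is true only on bounded sets. The present proof needs the loss to be not too curved, which is true everywhere. This is why it does not have to place $\hat g$ near $g^*$ beforehand. Moreover, the population distance is part of (2) from the start, so no comparison of empirical and population Hellinger distances is required. The results concern the skew function at the true location and scale, and make no claim about the profile likelihood estimator of those parameters.

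## Appendix A. Proof of Theorem 1

Let $d=\lfloor m/2\rfloor$ and $\omega_k=(2k-1)\pi$. Denote by $\varphi_1,\varphi_2,\dots$ the functions
$$x,\ x^3,\ \dots,\ x^{2d-1},\ \sin\omega_1x,\ \sin\omega_2x,\ \dots$$
on $S$, with no monomials when $m=1$. They are odd and bounded by one. For a real sequence $a$, put
$$\|a\|^2=\sum_kk^{2m}a_k^2,\qquad g_a=\sum_ka_k\varphi_k .$$
We consider only sequences with $\|a\|<\infty$. The Cauchy–Schwarz inequality gives $\sum|a_k|\le2\|a\|$, so the series converges uniformly. We first deduce the theorem from Lemmas 1 and 2, which are proved below.

Write $J=1+I(g^*)$ and fix $\varepsilon\in(0,1)$. By (3), there is a constant $M$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$\lambda\ge\lambda_0:=M^{-1}n^{-m/(2m+1)}J^{-1/2}. \tag{4}$$
The inequality $Q_\lambda(\hat g)\le Q_\lambda(g^*)$ can be rewritten as
$$nH^2(\hat g)+\tfrac n2\lambda^2\{I^2(\hat g)-I^2(g^*)\}\le\Phi(\hat g). \tag{5}$$

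We also have $Q_0(\hat g)\le Q_\lambda(0)=\log2$. So Lemma 2 gives $\hat g=g_a$ with $\|a\|^2\le C^2\{1+I^2(\hat g)\}$, except on an event of probability at most $C/n$. Apply Lemma 1 with $s=\lambda_0/C$, followed by Markov's inequality. Except on a further event of probability at most $\varepsilon$,
$$\Phi(\hat g)\le\tfrac n2\lambda_0^2\{1+I^2(\hat g)\}+2m(C/\lambda_0)^{1/m}+\log(1/\varepsilon). \tag{6}$$
When (4)–(6) hold, the terms in $I^2(\hat g)$ can be dropped, leaving
$$H^2(\hat g)\le\tfrac12\lambda^2J^2+\frac{2m(C/\lambda_0)^{1/m}+\log(1/\varepsilon)}{n}.$$
By (4),
$$\frac{\lambda_0^{-1/m}}n=M^{2+1/m}\lambda_0^2J^{1+1/(2m)}\le M^{2+1/m}\lambda^2J^2,\qquad \frac1n\le n^{-2m/(2m+1)}\le M^2\lambda^2J^2 . \tag{7}$$
Thus $H(\hat g)/(\lambda J)$ is bounded by a constant with probability at least $1-2\varepsilon-C/n$. This is the first assertion. The second follows from $h^2\le H^2/(2\inf_Sf)$. □

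**Lemma 1.** *For every $s>0$,*
$$\mathrm E\sup_a\exp\Big\{\Phi(g_a)-\tfrac n2s^2\|a\|^2\Big\}\le\exp\big(2ms^{-1/m}\big).$$

*Proof.* For odd $g$, symmetry gives $2\int_SfL(g)=\int_Sf=P(X_1\in S)$. Therefore
$$1-H^2(g)=P(X_1\notin S)+2\int_Sf\sqrt{L(g)L(g^*)}=\mathrm E\sqrt{\frac{L(g(X_1))}{L(g^*(X_1))}}, \tag{8}$$
and independence yields
$$\mathrm Ee^{\Phi(g)}=\big\{e^{H^2(g)}(1-H^2(g))\big\}^n\le1. \tag{9}$$

First let $a\in\mathbb R^N$, with all later coordinates zero. Put $w_k=ns^2k^{2m}$ and $\Psi(a)=\Phi(g_a)-\frac12\sum w_ka_k^2$. We have
$$(\log L)''=-L(1-L)\ge-\tfrac14,\qquad(\sqrt L)''=\tfrac14\sqrt L\,(1-L)(1-3L)\le\tfrac14 .$$
Since $|\varphi_k|\le1$, it follows from (2) and (8) that
$$\partial^2\Psi/\partial a_k^2\ge-n/2-n/8-w_k\ge-(n+w_k).$$

If a function $\psi$ on $\mathbb R$ satisfies $\psi''\ge-\kappa$ with $\kappa>0$, then Taylor's formula gives, for every $y$,
$$\int_{\mathbb R}e^{\psi}\ \ge\ e^{\psi(y)}\int_{\mathbb R}e^{\psi'(y)z-\kappa z^2/2}dz\ \ge\ e^{\psi(y)}\sqrt{2\pi/\kappa}.$$
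Using this in each coordinate in turn, we obtain
$$\sup_{\mathbb R^N}e^{\Psi}\le\prod_{k=1}^N\sqrt{\frac{n+w_k}{2\pi}}\ \int_{\mathbb R^N}e^{\Phi(g_a)}e^{-\sum w_ka_k^2/2}\,da. \tag{10}$$
Take expectations. By Tonelli's theorem and (9), only a Gaussian integral remains. With $K=s^{-1/m}$,
$$\log\mathrm E\sup_{\mathbb R^N}e^\Psi\le\frac12\sum_{k=1}^N\log\Big(1+\frac{K^{2m}}{k^{2m}}\Big)\le\frac m2\int_0^\infty\log\Big(1+\frac{K^2}{x^2}\Big)dx=\frac{m\pi K}2\le2mK .$$

Finally, $\Phi$ is continuous under uniform convergence. Hence the supremum over $\mathbb R^N$ increases to the supremum over all $a$ as $N\to\infty$, and monotone convergence completes the proof. □

The next lemma says that the data control the unpenalized coefficients. It is a quantitative form of the overlap condition for logistic regression in Albert and Anderson [1].

**Lemma 2.** *Let $\sup_S|g^*|\le B$. There is a constant $C=C(m,f,B)$ such that, with probability at least $1-C/n$, every $g\in W_{mO}$ with $Q_0(g)\le\log2$ has the form $g_a$ with $\|a\|^2\le C^2\{1+I^2(g)\}$.*

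*Proof.* The Fourier systems $\{\sqrt2\sin\omega_kx\}$ and $\{\sqrt2\cos\omega_kx\}$ are orthonormal bases of the odd and the even functions in $L^2(S)$, respectively. Expand $g^{(m)}$ in the system of its own parity and integrate $m$ times. This writes any $g\in W_{mO}$ as a sine series plus a polynomial of degree less than $m$, and the polynomial must be odd. With $v(x)=(x,x^3,\dots,x^{2d-1})^{\mathrm T}$, we get
$$g(x)=b^{\mathrm T}v(x)+\sum_kc_k\sin\omega_kx,\qquad I^2(g)=\tfrac12\sum_k\omega_k^{2m}c_k^2\ge4\|c\|^2 . \tag{11}$$
In particular, the sine series is bounded by $2\|c\|\le I(g)$. The sequence $a=(b,c)$ satisfies $\|a\|^2\le(d+1)^{2m}(|b|^2+\|c\|^2)$, where $|\cdot|$ is the Euclidean norm. It remains to bound $|b|$ when $d\ge1$.

Write $y_-=\max(-y,0)$ and $D_n(u)=n^{-1}\sum_i(u^{\mathrm T}v(X_i))_-$. A nonzero polynomial has finitely many zeros, and the unit sphere of $\mathbb R^d$ is compact. So there is $\delta=\delta(m,f,B)>0$ such that
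$$\mathrm ED_n(u)\ge L(-B)\int_S|u^{\mathrm T}v|f\ge3\delta\qquad\text{whenever }|u|=1 .$$
Choose finitely many unit vectors so that every unit vector is within $\delta$ of one of them. By Chebyshev's inequality, $D_n\ge2\delta$ at all of them with probability at least $1-C/n$. Since $|v|\le1$, the function $D_n$ is 1-Lipschitz. It is also positively homogeneous, so on this event $D_n(u)\ge\delta|u|$ for all $u$. Using (11) and $y_-\le-\log L(y)$, we conclude that
$$\delta|b|\le D_n(b)\le\frac1n\sum_ig(X_i)_-+I(g)\le Q_0(g)+I(g)\le\log2+I(g).$$
Enlarging $C$ gives the claim. □

On the same event, $\{g:Q_\lambda(g)\le\log2\}$ is nonempty and bounded in the Hilbert norm $(|b|^2+I^2(g))^{1/2}$ for every $\lambda>0$. The criterion is convex and continuous in this norm, so it attains its minimum. This proves the existence statement in Section 2.

## Appendix B. Proof of Theorem 2

Define $\Phi_1$ as in (2), with $nH^2$ replaced by $nH^2/(d+1)$, and write $g$ as in (11). The lower bound on second derivatives used in Lemma 1 also holds for $\Phi_1$. For each fixed $b$, apply (10) to $\Phi_1$ in the coordinates $c_1,\dots,c_N$, with $s=\lambda_0$. Bound the integrand by its supremum over $b$, and take expectations using Lemma 3 below in place of (9). Letting $N\to\infty$ and using $\|c\|\le I(g)$ gives
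$$\mathrm E\sup_{g\in W_{mO}}\exp\Big\{\Phi_1(g)-\tfrac n2\lambda_0^2I^2(g)\Big\}\le2(2d+8n^2)^d\exp\big(2m\lambda_0^{-1/m}\big).$$

Now combine Markov's inequality with the analogue of (5) for $\Phi_1$. With probability at least $1-e^{-t}$, all the pairs $(\lambda,g)$ in the theorem satisfy
$$\frac{H^2(g)}{d+1}\le\frac{\lambda^2I^2(g^*)}2+\frac{2m\lambda_0^{-1/m}+\log2+d\log(2d+8n^2)+t}n .$$
This proves the theorem. □

The remaining lemma uses the sample compression idea of Littlestone and Warmuth [13]; see also Floyd and Warmuth [12]. Chardon *et al.* [6] proved a related bound for the logistic likelihood ratio, without the Hellinger term, by means of hyperplane arrangements.

**Lemma 3.** *Let $r$ be a fixed continuous odd function on $S$, and put $r_b=r+b^{\mathrm T}v$. Then*
$$\mathrm E\sup_{b\in\mathbb R^d}e^{\Phi_1(r_b)}\le2(2d+8n^2)^d .$$

*Proof.* The case $d=0$ follows from (9), so let $d\ge1$. By monotone convergence we may restrict $b$ to a cube $[-R,R]^d$. Given the sample and $b$, set $j_i=\lceil-n\log L(r_b(X_i))\rceil\ge1$. Since $L$ is increasing, the set
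$$\{u\in[-R,R]^d:\ L(r_u(X_i))\ge e^{-j_i/n}\text{ for all }i\}$$
is a polytope containing $b$. At each of its points $u$, the log-likelihood of $r_u$ is at least that of $r_b$ minus one.

By Carathéodory's theorem, $b$ is a convex combination of at most $d+1$ vertices $u^{(l)}$. For each $x$, the value $\sqrt{L(r_b(x))}$ lies between the smallest and the largest of the corresponding values at these vertices. Hence $H^2(r_b)\le\sum_lH^2(r_{u^{(l)}})$, and some vertex $u$ satisfies
$$\Phi_1(r_b)\le\Phi(r_u)+\tfrac12 . \tag{12}$$

Every such vertex is the unique solution of a system of $d$ equations from the list
$$u_k=\pm R\quad(k\le d),\qquad L(r_u(X_i))=e^{-j/n}\quad(i\le n,\ j\ge1),$$
with no index $i$ used twice. Fix one such system, and let $A$ be the set of indices $i$ that it uses. Let $Z=e^{\Phi(r_u)}$ if the system has a unique solution $u$, and $Z=0$ otherwise. Both the uniqueness and the solution depend only on $(X_i)_{i\in A}$, and
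$$e^{\Phi(r_u)}=\prod_{i=1}^ne^{H^2(r_u)}\sqrt{\frac{L(r_u(X_i))}{L(g^*(X_i))}} .$$

Conditionally on $(X_i)_{i\in A}$, the factors with $i\notin A$ are independent, and (8) shows that their means are at most one. Since $H^2\le1$, the factor belonging to an equation $(i,j)$ is at most $e^{1-j/(2n)}L(g^*(X_i))^{-1/2}$. These upper bounds are independent. Their means are at most $4e^{-j/(2n)}$, because $\mathrm E\,L(g^*(X_i))^{-1}=2$ and $e\sqrt2<4$.

Thus $\mathrm EZ$ is at most the product of the weights of the equations in the system, where $u_k=\pm R$ has weight one and $(i,j)$ has weight $4e^{-j/(2n)}$. The sum of $\mathrm EZ$ over all systems is therefore at most
$$\Big(2d+4n\sum_{j\ge1}e^{-j/(2n)}\Big)^d\le(2d+8n^2)^d .$$
The lemma follows from (12) and $e^{1/2}<2$. □
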